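# Absorbing Matched Parametric Uncertainty into Noise for Correct-by-Design Control of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the satisfaction probability that is lost when a controller for a stochastic system with unknown parameters is designed on a parameter-free abstract model. For nonlinear systems with additive Gaussian noise and co-safe specifications, Schön, van Huijgevoort, Haesaert and Soudjani obtained a loss per step of first order in the uncertainty. We show that the matched part of the uncertainty, which acts as an input offset of norm at most $d$, can be exchanged for independent noise in the abstract model if the refinement may depend on the specification. With unconstrained and randomized inputs, this part then causes no loss, and the added noise is proportional to $d$. For linear systems with an unknown offset and unconstrained inputs, we characterize when a lossless abstract model exists. For input-affine systems with bounded input gain, a fixed input margin reduces the matched loss to $\exp(-\Omega(d^{-1}\log d^{-1}))$ as $d\to0$. The noise level and this exponent are optimal in the worst case up to constant factors.

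## I. INTRODUCTION

Controllers for vehicles, power networks and medical devices must often meet temporal requirements with very high probability. Such guarantees can be obtained by solving the synthesis problem on an abstract model and refining the solution to the plant. An approximate simulation relation accounts for the difference between the two through an output error $\varepsilon$ and a probability error $\delta$ per step [3], [4].

When the plant has an unknown parameter, the refined controller must not depend on it. Schön, van Huijgevoort, Haesaert and Soudjani [1, Thms. 3–4] achieve this for $x_{k+1}=f(x_k,u_k;\theta)+w_k$ with standard Gaussian noise. They use the nominal model $\theta=\theta_0$ and obtain $\varepsilon=0$ and

$$\delta(x,u)=\sup_{\theta}\Delta\big(\|f(x,u;\theta)-f(x,u;\theta_0)\|\big),\qquad \Delta(r):=2\Phi(r/2)-1, \tag{1}$$

where $\Phi$ is the standard normal distribution function. This error is of first order in the uncertainty and is subtracted at every step. It therefore obstructs both long tasks and thresholds close to one.

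> **Problem 1:** Which part of the loss (1) is unavoidable if the parameter-free abstract model and the refinement can be chosen freely?

The main contribution of this paper is to show that the *matched* uncertainty, which an input could cancel if $\theta$ were known, can be paid for with noise in place of probability. Let this part have radius $d$ in the input space $\mathbb R^m$. For dynamics that are continuous in $(u,\theta)$, we prove the following results, all with $\varepsilon=0$ and without stability or identifiability assumptions.

- With unconstrained, randomized inputs, an explicit input noise of covariance $60md^2I$ in the abstract model removes the matched part from (1). For fully matched uncertainty, $\delta=0$ (Thm. 2a).
- In the same setting, Gaussian input noise of standard deviation $sd$, $s\ge2$, leaves a matched loss of at most $34s^3e^{-\pi^2s^2/8}$ in every dimension (Thm. 2b).
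- The linear model of [1] with unconstrained inputs has a lossless abstract model exactly when its offset satisfies the classical condition for decoupling a *measured* disturbance (Thm. 3).
- For input-affine nominal dynamics with bounded gain and any fixed order $N$, an input margin $O(d)$ gives a matched loss $O(d^{N+1})$ with a deterministic controller (Thm. 4).

Thm. 5 gives corresponding lower bounds. Unlike the refinement in [1], ours depends on the specification. Remark 2 shows that this is necessary.

The paper proceeds as follows. Sec. II fixes the setting, Sec. III describes the refinement, and Sec. IV establishes it for nonlinear and linear systems. Sec. V contains the lower bounds and Sec. VI the examples.

**Related work:** The sub-simulation relations of [1] were combined with Bayesian parameter estimation in [2]. To our knowledge, (1) is the best published per-step guarantee with $\varepsilon=0$ relative to a parameter-free model. A second approach keeps the uncertainty as an adversary inside an interval or robust Markov decision process (MDP) [5], [6]. The asymptotic optimality of such abstractions for known dynamics is studied in [7]. Solving the resulting game exactly, with randomized inputs, gives a probability at least as large as the bounds of [1] and of this paper. Our results show that an ordinary MDP close to the nominal one bounds the value of this game from below, for all co-safe specifications at once. Our bound can exceed that of every interval abstraction (Sec. VI-C).

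Refinement guided by the value function is mentioned in [1, Sec. III-B] as an existing alternative, and stagewise randomization goes back to Shapley [8]. Matching and decoupling conditions are classical [9], [10]. Our noise constructions are related to dither in quantization [11], to the comparison of translation experiments [12], and to the convolution quotients of Ruzsa and Székely [13]. Lemma 2 uses the imaginary-noise device from measurement error models [14]. Lemma 3 adapts the derivation of positive quadrature rules from polynomial inequalities in [15].

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb B_R$ for the closed ball of radius $R$ in $\mathbb R^m$, and $\mathbb B_\infty=\mathbb R^m$. The set of probability measures on $A$ is $\mathcal P(A)$. Convolution is denoted by $*$, total variation distance by $\mathrm{TV}\in[0,1]$, and the standard Gaussian density by $\phi$. The Fourier transform of a measure $\sigma$ is $\mathcal F\sigma(t)=\int e^{it\cdot x}\sigma(dx)$.

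For Borel $W:\mathbb R^n\to[0,1]$ and $w\sim\mathcal N(0,I)$, put $\overline W(z)=\mathbb E\,W(z+w)$. For every vector $a$ and every centered random vector $\zeta$,

$$|\overline W(z+a)-\overline W(z)|\le\Delta(\|a\|),\qquad |\partial_a^j\overline W|\le\sqrt{j!}\,\|a\|^j,\qquad |\mathbb E\overline W(z+\zeta)-\overline W(z)|\le\tfrac14\mathbb E\|\zeta\|^2. \tag{2}$$

The first bound is the total variation distance of two Gaussians. For the others, $\partial_a^j\overline W(z)=\mathbb E[W(z+w)\mathrm{He}_j(a\cdot w)]$ when $\|a\|=1$. The Hermite polynomial $\mathrm{He}_j$ has second moment $j!$, and the positive and negative parts of $\mathrm{He}_2$ each have mean $2\phi(1)<1/2$.

We use the minimax theorem [16] in the following form. If $A$ is a compact metric space and $H(a,v)$ is continuous in $a$, then

$$\sup_\nu\min_{a\in A}\int H(a,v)\,\nu(dv)=\min_{\mu\in\mathcal P(A)}\sup_v\int H(a,v)\,\mu(da), \tag{3}$$

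where $\nu$ ranges over finitely supported distributions.

### B. Discrete-time uncertain stochastic systems

Consider the models

$$\mathbf M(\theta):\quad x_{k+1}=f(x_k,u_k;\theta)+w_k,\qquad y_k=h(x_k),$$

with given $x_0\in\mathbb R^n$, inputs in a Borel set $\mathbb U\subseteq\mathbb R^m$, and independent $w_k\sim\mathcal N(0,I)$. The parameter lies in a compact set $\Theta\ni\theta_0$, and $h$ is Borel. The map $f$ is defined for all $u\in\mathbb R^m$, is Borel in $x$, and is continuous in $(u,\theta)$. We write $f_0=f(\cdot,\cdot;\theta_0)$. A controller $\mathbf C$ observes the states and may randomize, but does not know $\theta$.

We split the uncertainty by choosing functions $a,d,r$ such that, for all $x$, $u\in\mathbb U$ and $\theta$,

$$\|a(x,\theta)\|\le d(x),\qquad \big\|f(x,u;\theta)-f_0\big(x,u+a(x,\theta)\big)\big\|\le r\big(x,u+a(x,\theta)\big). \tag{4}$$

Here $d$ is Borel, and $r\ge0$ is Borel in $x$ and continuous in its second argument. We call $a$ the *matched part* and $r$ the *residual*. The uncertainty is *fully matched* if $r=0$. A splitting always exists: take $a=0$, $d=0$ and $r=\max_\theta\|f-f_0\|$.

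### C. Temporal logic specification

A specification $\psi$ is a syntactically co-safe LTL formula together with a Borel labeling $\mathcal L$ of the outputs by a finite alphabet. It is satisfied exactly when a deterministic finite automaton reading the labels reaches its accepting set $F$ [17]. We denote the initial location of this automaton by $q_0$ and its transition function by $\tau$.

### D. Problem statement

The best guarantee of a parameter-independent controller is

$$p^*(\psi)=\sup_{\mathbf C}\inf_{\theta\in\Theta}\mathbb P\big(\mathbf C\times\mathbf M(\theta)\vDash\psi\big).$$

An *abstract model* is any MDP with the same output space that depends neither on the true parameter nor on $\psi$. It is *lossless* if its optimal satisfaction probability is at most $p^*(\psi)$ for every $\psi$.

> **Problem 2:** Find a lossless abstract model that tends to the nominal model as the uncertainty vanishes. If none exists, make the loss per step as small as possible.

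## III. CONTROL REFINEMENT VIA VALUE-BASED INTERFACES

### A. Abstract models and value-based relations

Our abstract models are nominal models with input noise:

$$\widehat{\mathbf M}_\kappa:\quad \hat x_{k+1}=f_0\big(\hat x_k,\hat u_k+d(\hat x_k)\xi_k\big)+\hat w_k,\qquad \hat y_k=h(\hat x_k).$$

Here $\hat x_0=x_0$, $\hat u_k\in\widehat{\mathbb U}$, and all $\xi_k\sim\kappa$ and $\hat w_k\sim\mathcal N(0,I)$ are independent. The nonempty Borel set $\widehat{\mathbb U}$ has *margin* $R$ if $\widehat{\mathbb U}+d(x)\mathbb B_R\subseteq\mathbb U$ for all $x$. Throughout, $\delta(x,\hat u)\ge0$ is Borel in $x$ and continuous in $\hat u$.

**Definition 1 (Value-based relation):** We write $\widehat{\mathbf M}_\kappa\sqsubseteq_\delta\mathbf M$ if, for all $x$, all $\hat u\in\widehat{\mathbb U}$ and all Borel $W:\mathbb R^n\to[0,1]$,

$$\sup_\nu\min_{\theta\in\Theta}\int\overline W\big(f(x,u;\theta)\big)\nu(du)\ \ge\ \mathbb E\,\overline W\big(f_0(x,\hat u+d(x)\xi)\big)-\delta(x,\hat u). \tag{5}$$

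The supremum is over finitely supported distributions on $\mathbb U$.

The interface $\nu$ may thus depend on $W$, but not on $\theta$.

### B. Temporal logic control

We use the robust recursion of [1, Prop. 1] with $\varepsilon=0$. Starting from $V_0=0$, set

$$W_{l,q}(x)=\max\{\mathbf 1_F(q'),V_l(x,q')\},\qquad q'=\tau\big(q,\mathcal L(h(x))\big),$$

$$V_{l+1}(x,q)=\sup_{\hat u\in\widehat{\mathbb U}}\max\Big\{0,\ \mathbb E\,\overline{W}_{l,q}\big(f_0(x,\hat u+d(x)\xi)\big)-\delta(x,\hat u)\Big\}.$$

The maximand is continuous in $\hat u$, so these functions are Borel. They increase with $l$. Define $\mathcal S_\delta=\lim_lW_{l,q_0}(x_0)$. For $\delta=0$ this is ordinary value iteration, so $\mathcal S_0$ is the optimal satisfaction probability of $\widehat{\mathbf M}_\kappa$.

**Theorem 1:** *Suppose that (5) holds for the functions $W_{l,q}$. For every $\eta>0$ there is a controller with*

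$$\mathbb P\big(\mathbf C\times\mathbf M(\theta)\vDash\psi\big)\ge\mathcal S_\delta-\eta\qquad\text{for all }\theta\in\Theta.$$

*In particular, $p^*(\psi)\ge\mathcal S_\delta$. If point masses $\nu$ suffice in (5), the controller can be taken deterministic.*

*Proof.* Choose $T\ge1$ with $W_{T,q_0}(x_0)\ge\mathcal S_\delta-\eta/2$. Enumerate the finitely supported distributions with rational weights on a countable dense subset of $\mathbb U$. In the deterministic case, enumerate only the point masses. By continuity and compactness of $\Theta$, restricting to this list does not change the supremum in (5).

Let $\nu_{l,x,q}$ be the first distribution in the list with

$$\min_\theta\int\overline W_{l,q}\big(f(x,u;\theta)\big)\nu_{l,x,q}(du)\ge V_{l+1}(x,q)-\frac{\eta}{2T}.$$

It exists by (5). It is Borel in $x$, because the minimum equals the infimum over a countable dense subset of $\Theta$.

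When $l+1$ of the $T$ steps remain, the controller draws its input from $\nu_{l,x,q}$, where $q$ is the location after reading the current output. By induction, for every $\theta$, the probability of entering $F$ during the last $l$ steps, starting from $(x,q)$, is at least $V_l(x,q)-l\eta/(2T)$. Take $l=T$. ∎

## IV. VALUE-BASED RELATIONS FOR NONLINEAR AND LINEAR SYSTEMS

### A. Absorbing distributions

By (3), it suffices to counter a random offset whose distribution is known. We do this by adding an independent input such that the sum has the same law for every offset distribution.

**Definition 2 (Absorbing distribution):** A law $\kappa$ on $\mathbb R^m$ is $(R,\beta)$-*absorbing* if for every $\mu\in\mathcal P(\mathbb B_1)$ there is $\nu\in\mathcal P(\mathbb B_R)$ with $\mathrm{TV}(\mu*\nu,\kappa)\le\beta$.

To achieve $\beta=0$, define the positive entire function $g$ and the probability density $\kappa_*$ by

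$$g(z)=\int_0^1(1-t)^2\cos(tz)\,dt=\frac{2(z-\sin z)}{z^3},\qquad \kappa_*(v)\propto\prod_{i=1}^m g\Big(\frac{v_i}{3\sqrt m}\Big)^2 .$$

**Lemma 1:** *The law $\kappa_*$ is centered, has covariance $60mI$, and is $(\infty,0)$-absorbing.*

*Proof.* The function $g$ is the Fourier transform of $\frac12(1-|t|)_+^2$. By Plancherel's identity, the even density proportional to $g^2$ has variance $\int_0^14(1-t)^2dt\big/\int_0^1(1-t)^4dt=20/3$. This gives the covariance.

*Step 1: $|g^{(j)}|\le g$ on $\mathbb R$ for all $j\ge1$.* By symmetry, let $z\ge0$. With $p_j(t)=t^j(1-t)^2$ we have $|g^{(j)}(z)|\le|\int_0^1p_j(t)e^{itz}dt|\le1/12$. For $z\le3$ this suffices, since $g(z)\ge1/3-z^2/60>1/12$.

For $z\ge3$ we have $g(z)\ge4/(3z^2)$. The derivative $g'=2(1-\cos z)/z^3-3g/z$ is then a difference of two numbers in $[0,g]$. For $j\ge2$, two integrations by parts give $|g^{(j)}(z)|\le z^{-2}\int_0^1|p_j''|$. Now

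$$p_j'=jt^{j-1}(1-t)^2-2t^j(1-t)$$

is a difference of two unimodal functions that vanish at $0$ and $1$. The first has maximum $\frac{4j}{(j+1)^2}\big(\frac{j-1}{j+1}\big)^{j-1}\le\frac89\cdot\frac13$, and the second is at most $2t^2(1-t)\le\frac8{27}$. Hence $\int|p_j''|\le32/27<4/3$.

*Step 2: deconvolution.* Leibniz's rule gives $|(g^2)^{(j)}|\le2^jg^2$. Since $\|a\|_1\le\sqrt m\|a\|$, it follows that for any vectors $a_1,\dots,a_j$,

$$|\partial_{a_1}\cdots\partial_{a_j}\kappa_*|\le\kappa_*\prod_{i=1}^j\tfrac23\|a_i\|. \tag{6}$$

Let $\mu\in\mathcal P(\mathbb B_1)$ have mean $\bar a$, and let $\mu_c$ be its centered translate. Then $\mu_c$ is supported in $\mathbb B_2$ and has second moment at most $1$. Define

$$\mathcal T\varphi=\mu_c*\varphi-\varphi=\int\big[\varphi(\cdot-a)-\varphi+\partial_a\varphi\big]\mu_c(da).$$

Expand each of the $j$ brackets in $\mathcal T^j\kappa_*$ in its Taylor series and apply (6). With $\omega(t)=e^t-1-t$, this yields

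$$|\mathcal T^j\kappa_*|\le\vartheta^j\kappa_*,\qquad \vartheta=\int\omega\big(\tfrac23\|a\|\big)\mu_c(da)\le\frac{\omega(4/3)}4<\frac12,$$

where we used that $\omega(t)/t^2$ increases.

Consequently $\nu_c=\sum_{j\ge0}(-\mathcal T)^j\kappa_*$ converges pointwise and in $L^1$, and $\nu_c\ge\big(1-\frac{\vartheta}{1-\vartheta}\big)\kappa_*>0$. Moreover $\mu_c*\nu_c=(I+\mathcal T)\nu_c=\kappa_*$, so $\nu_c$ has mass one. Its translate by $-\bar a$ is the required $\nu$. ∎

A Gaussian law cannot be exactly absorbing (Thm. 5c). Its error is, however, very small and independent of the dimension.

**Lemma 2:** *Let $s\ge2$, $R\in(1,\infty]$ and $Z\sim\mathcal N(0,I_m)$. Then $\mathcal N(0,s^2I)$ is $(R,\beta)$-absorbing with*

$$\beta=34s^3e^{-\pi^2s^2/8}+\mathbb P(s\|Z\|>R-1). \tag{7}$$

*Proof.* First let $R=\infty$. After rescaling, the target is $\phi$, and $\mu$ is supported in $\mathbb B_\rho$ with $\rho=1/s\le1/2$. For $z=x+iy\in\mathbb C^m$ define

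$$\Lambda(z)=\int e^{a\cdot z}\mu(da),\qquad K(z)=\Lambda(z)+\big(\rho^2\Lambda(x)-\operatorname{Re}\Lambda(z)\big)_+ .$$

Call $z$ *bad* if $K(z)\ne\Lambda(z)$. With $Y\sim\mathcal N(0,I)$, put

$$\nu(x)=\phi(x)\,\mathbb E\big[1/K(x+iY)\big].$$

This is real because $K(\bar z)=\overline{K(z)}$. It is positive and integrable because $\operatorname{Re}K\ge\rho^2\Lambda(x)\ge\rho^2e^{-\rho\|x\|}$.

*Step 1: bad points are rare.* Fix $x$ and let $\mu_x(da)=e^{a\cdot x}\mu(da)/\Lambda(x)$. A bad point satisfies $\int\cos(a\cdot y)\mu_x(da)<\rho^2$. The function $\cos t+t^2/\pi$ attains its minimum $\pi/4$ at $|t|=\pi/2$. Hence a bad point satisfies

$$\rho^{-2}\int(a\cdot y)^2\mu_x(da)>T:=\frac{\pi^2}{4\rho^2}-\pi>1 .$$

By Jensen's inequality, the left side at $y=Y$ has moment generating function at most $(1-2\alpha)^{-1/2}$ for $0\le\alpha<1/2$. Chernoff's bound with $1-2\alpha=1/T$ gives

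$$\mathbb P(x+iY\text{ is bad})\le\sqrt T e^{-(T-1)/2}\le p:=12.5\,\rho^{-1}e^{-\pi^2/(8\rho^2)}.$$

*Step 2: errors arise only at bad points.* For $a\in\mathbb B_\rho$, the operator $D_a=a\cdot(\nabla_x+i\nabla_y)$ annihilates holomorphic functions. The function $K$ is locally Lipschitz, and $|a\cdot\nabla\Lambda(z)|\le\rho^2\Lambda(x)$. Hence $|D_aK|\le(1+\rho^2)\rho^2\Lambda(x)\mathbf 1_{\rm bad}$ almost everywhere. With $c=(1+\rho^2)/\rho^2$, we obtain

$$|\Lambda/K-1|\le c\,\mathbf 1_{\rm bad},\qquad |D_a(1/K)|\le c\,\mathbf 1_{\rm bad}/\Lambda(x). \tag{8}$$

For $t\in[0,1]$, let $z_t=x-ta+iY$ and

$$J_t(x,a)=\phi(x-ta)\,\mathbb E\big[e^{(1-t)a\cdot z_t}/K(z_t)\big].$$

Then $\int J_1\,d\mu=\mu*\nu$ and $\int J_0\,d\mu=\phi(x)\mathbb E[(\Lambda/K)(x+iY)]$. By (8), the latter is within $cp$ of $\phi$ in $L^1$.

Write $G_t(z)=e^{(1-t)a\cdot z}/K(z)$. This function and its first derivatives are bounded in $y$ and grow at most exponentially in $x$. Differentiation followed by Gaussian integration by parts gives, almost everywhere,

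$$\partial_tJ_t=-\phi(x-ta)\,\mathbb E\big[i(a\cdot Y)G_t(z_t)+a\cdot\nabla_xG_t(z_t)\big]=-\phi(x-ta)\,\mathbb E\big[e^{(1-t)a\cdot z_t}D_a(1/K)(z_t)\big].$$

Substitute $x-ta\mapsto x$ and use (8):

$$\iint|\partial_tJ_t|\,dx\,\mu(da)\le cp\,\mathbb E\frac{\Lambda((1-t)Z)}{\Lambda(Z)}\le cp\,\mathbb E\Lambda(Z)^{-t}\le cp\,e^{\rho^2/2}.$$

The last two steps are Jensen's inequality. The final one uses $\Lambda(x)\ge e^{\bar a\cdot x}$, where $\bar a$ is the mean of $\mu$. Altogether,

$$\|\mu*\nu-\phi\|_{L^1}\le cp\,(1+e^{\rho^2/2})\le34s^3e^{-\pi^2s^2/8}=:\beta_0 .$$

The mass of $\nu$ is within $\beta_0$ of one. After normalizing $\nu$, the $L^1$ error is at most $2\beta_0$, so the total variation error is at most $\beta_0$.

*Step 3: finite $R$.* Return to the original scale. Draw $a\sim\mu$ and $v\sim\nu$ independently, and couple $a+v$ maximally with $sZ$. Replace $v$ by $0$ when $\|v\|>R$. On the event $a+v=sZ$, this changes $v$ only if $s\|Z\|>R-1$. ∎

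### B. Relations for nonlinear systems

The residual contributes the loss

$$\delta_r(x,\hat u)=\mathbb E\,\Delta\big(r(x,\hat u+d(x)\xi)\big),\qquad\xi\sim\kappa.$$

It equals $\Delta(r(x))$ if $r$ does not depend on the input.

**Theorem 2:** *Consider a splitting (4). If $\kappa$ is $(R,\beta)$-absorbing and $\widehat{\mathbb U}$ has margin $R$, then $\widehat{\mathbf M}_\kappa\sqsubseteq_{\delta}\mathbf M$ with $\delta=\delta_r+\beta$. In particular:*

*(a) If $\mathbb U=\widehat{\mathbb U}=\mathbb R^m$ and $\kappa=\kappa_*$, then $\delta=\delta_r$. If in addition the uncertainty is fully matched, $\widehat{\mathbf M}_{\kappa_*}$ is lossless.*

*(b) If $\kappa=\mathcal N(0,s^2I)$ with $s\ge2$, and $\widehat{\mathbb U}$ has margin $R\in(1,\infty]$, then $\beta$ can be taken as in (7).*

*Proof.* Fix $x,\hat u,W$ and write $d=d(x)$. The function

$$H(v)=\max\big\{0,\ \overline W(f_0(x,\hat u+dv))-\Delta(r(x,\hat u+dv))\big\}$$

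is continuous with values in $[0,1]$. For $\mu\in\mathcal P(\mathbb B_1)$ and the corresponding $\nu$ of Def. 2,

$$\sup_{v\in\mathbb B_R}\int H(v+a)\,\mu(da)\ge\int H\,d(\mu*\nu)\ge\int H\,d\kappa-\beta .$$

By (3), with $\nu$ now finitely supported in $\mathbb B_R$,

$$\sup_\nu\min_{a\in\mathbb B_1}\int H(v+a)\,\nu(dv)\ge\mathbb E\,\overline W\big(f_0(x,\hat u+d\xi)\big)-\delta_r(x,\hat u)-\beta .$$

Apply the input $u=\hat u+dv\in\mathbb U$, and write $a(x,\theta)=d\,a_\theta$ with $a_\theta\in\mathbb B_1$. By (2) and (4), $\overline W(f(x,u;\theta))\ge H(v+a_\theta)$ for every $\theta$. This proves (5). Parts (a) and (b) follow from Lemmas 1 and 2 and Thm. 1. ∎

For the trivial splitting $d=0$, the set $\widehat{\mathbb U}=\mathbb U$ has margin $\infty$, the model $\widehat{\mathbf M}_{\kappa_*}$ is nominal, and $\delta_r$ equals (1). Thms. 1 and 2 therefore contain the probability bound of [1], under our continuity assumption and up to the arbitrarily small $\eta$.

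**Remark 1:** The added noise also affects the certified probability, but for input-affine dynamics only at second order. Let $f_0(x,u)=f_0(x,0)+G(x)u$. By (2), the noise in Thm. 2a changes each one-step expectation by at most $\delta'(x)=15m\,d(x)^2\|G(x)\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. If $\delta_r+\delta'$ is everywhere at most (1), induction on $l$ shows that our bound is at least that of [1] for every specification. For large uncertainty, the trivial splitting may be better.

### C. Relations for linear systems

Consider the linear model of [1, Thm. 3] with $\theta_0=0$:

$$x_{k+1}=Ax_k+Bu_k+\theta+w_k,\qquad y_k=Cx_k. \tag{9}$$

Let $\mathcal V$ be the largest subspace of $\ker C$ with $A\mathcal V\subseteq\mathcal V+\operatorname{im}B$. We use two standard facts [10]. First, $(A+BK)\mathcal V\subseteq\mathcal V$ for some matrix $K$. Second, $\zeta_0\in\mathcal V$ whenever some solution of $\zeta_{k+1}=A\zeta_k+Bu_k$ has $C\zeta_k=0$ for $0\le k\le n$.

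Decompose $\theta=Ba(\theta)+v(\theta)+\theta^\perp$ linearly, with $v(\theta)\in\mathcal V$ and $\theta^\perp$ orthogonal to $\mathcal V+\operatorname{im}B$. Set $d=\max_\Theta\|a(\theta)\|$ and $r=\max_\Theta\|\theta^\perp\|$.

**Theorem 3:** *Consider (9) with $\mathbb U=\widehat{\mathbb U}=\mathbb R^m$. The model $\widehat{\mathbf M}_{\kappa_*}$ gives $p^*(\psi)\ge\mathcal S_{\Delta(r)}$ for every $\psi$. A lossless abstract model of any form exists if and only if $\Theta\subseteq\mathcal V+\operatorname{im}B$.*

*Proof.* For $v\in\mathcal V$, replacing $(x,\hat u)$ by $(x+v,\hat u+Kv)$ preserves the output and translates the successor by an element of $\mathcal V$. By induction, every $W_{l,q}$ is invariant under translations in $\mathcal V$. For these functions, replacing $\theta$ by $\theta-v(\theta)$ does not affect (5). Thm. 2a applies to the modified system with residual $r$, and Thm. 1 gives the bound. For $r=0$ the model is lossless.

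Conversely, let $\theta\in\Theta$ lie outside $\mathcal V+\operatorname{im}B$. Stack the outputs $y_1,\dots,y_{n+1}$ as

$$Y=T_xx_0+T_u\mathbf u+T_\theta\theta+T_w\mathbf w .$$

We claim that $T_\theta\theta\notin\operatorname{im}T_u$. Otherwise some solution of $z_{k+1}=Az_k+Bu_k+\theta$ with $z_0=0$ has $Cz_k=0$ for $k\le n+1$. The increments $\zeta_k=z_{k+1}-z_k$ solve the offset-free equation with zero output for $k\le n$. Hence $Bu_0+\theta=\zeta_0\in\mathcal V$, a contradiction.

Choose $\ell$ with $\ell^\top T_u=0$ and $\ell^\top T_\theta\theta=3$. Under every controller, $\ell^\top(Y-T_xx_0)$ is Gaussian with a fixed variance. Its mean is $0$ for the parameter $0$ and $3$ for the parameter $\theta$. Let $E_1$ and $E_2$ be the open sets on which this quantity exceeds $1$ and is below $2$, respectively. There is then $p<1/2$ such that $p^*(\psi)\le p$ whenever $\psi$ implies $Y\in E_1$, and also whenever $\psi$ implies $Y\in E_2$.

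The two sets cover the space. For any controlled abstract model, one of them therefore has probability at least $1/2$. Being open, it contains a finite union of products of boxes with probability above $p$. Such a union is a co-safe specification, so the model is not lossless. ∎

If $CB$ has full row rank, then $\mathcal V=\ker C$ and the condition holds for every $\Theta$. The theorem concerns outputs only and does not bound the states in $\mathcal V$.

### D. Input-affine systems with bounded inputs

For input-affine dynamics, the smoothness in (2) reduces the problem to polynomials. We use two known inequalities. By Freud's inequality [18], there is an absolute constant $C_F\ge1$ such that $\int|P'|\phi\le C_F\sqrt N\int|P|\phi$ for all univariate polynomials of degree at most $N$. By hypercontractivity [19, Ch. 5], a polynomial of degree at most $N$ in Gaussian variables satisfies $\|P\|_4\le3^{N/2}\|P\|_2$. Hölder's inequality then gives $\|P\|_2\le3^N\|P\|_1$.

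**Lemma 3:** *Let $N\ge1$, $s=3C_Fm\sqrt N$, $R=5s\sqrt{mN}$ and $Z\sim\mathcal N(0,I_m)$. Every real polynomial $P$ on $\mathbb R^m$ of degree at most $N$ satisfies*

$$\max_{v\in\mathbb B_R}\min_{a\in\mathbb B_1}P(v+a)\ge\mathbb E\,P(sZ).$$

*Proof.* Subtract a constant so that the left side is zero. Every $v\in\mathbb B_R$ is then within distance one of a point where $P\le0$. Taylor's formula gives $P_+(v)\le\sum_{\alpha\ne0}|\partial^\alpha P(v)|/\alpha!$ on $\mathbb B_R$.

Take norms with respect to the law of $sZ$. Freud's inequality, applied in one coordinate at a time, gives $\|\partial^\alpha P\|_1\le(3m)^{-|\alpha|}\|P\|_1$. Since $R/s\ge\sqrt m+4\sqrt N$, Gaussian concentration gives $\mathbb P(s\|Z\|>R)\le e^{-8N}$. Applying the Cauchy–Schwarz inequality outside $\mathbb B_R$, we get

$$\|P_+\|_1\le\big(e^{1/3}-1+3^Ne^{-4N}\big)\|P\|_1\le\tfrac12\|P\|_1 .$$

Thus $\mathbb EP(sZ)=2\|P_+\|_1-\|P\|_1\le0$. ∎

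The matched part may now depend on the input, which covers uncertain actuator gains.

**Theorem 4:** *Let $f_0(x,u)=f_0(x,0)+G(x)u$. Let $d(x)$ and $r(x)$ be Borel functions such that, for all $x$, $u\in\mathbb U$ and $\theta$, some $a$ with $\|a\|\le d(x)$ satisfies $\|f(x,u;\theta)-f_0(x,u+a)\|\le r(x)$. Take $N,s,R$ as in Lemma 3, let $\kappa=\mathcal N(0,s^2I)$, and let $\widehat{\mathbb U}$ have margin $R$. With $c_m=100C_Fm^{3/2}$, we have $R\le c_mN$, and (5) holds with point masses $\nu$ and*

$$\delta(x)=\Delta(r(x))+\big(c_m\sqrt N\,\|G(x)\|\,d(x)\big)^{N+1}. \tag{10}$$

*Proof.* Fix $x,\hat u,W$. Put $\gamma=\|G(x)\|d(x)$ and $H(v)=\overline W(f_0(x,\hat u+d(x)v))$. By (2), the Taylor polynomial $P$ of $H$ at $0$ of degree $N$ satisfies

$$|H(v)-P(v)|\le(\gamma\|v\|)^{N+1}/\sqrt{(N+1)!}\qquad\text{for all }v.$$

Let $v$ be a maximizer in Lemma 3. We have $\|v+a\|\le2R$ for $a\in\mathbb B_1$, and $\mathbb E\|sZ\|^{N+1}\le(s\sqrt{mN})^{N+1}\le R^{N+1}$. Therefore

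$$\min_{a\in\mathbb B_1}H(v+a)\ge\mathbb EH(sZ)-\frac{2(2R\gamma)^{N+1}}{\sqrt{(N+1)!}} .$$

Since $R=15C_Fm^{3/2}N$ and $(N+1)!\ge(N/e)^{N+1}$, the last term is at most $(c_m\sqrt N\gamma)^{N+1}$. Apply $u=\hat u+d(x)v$. By (2), the residual costs at most $\Delta(r(x))$. ∎

Suppose that $\|G\|\le\bar G$, that $d$ is constant, and that $\widehat{\mathbb U}+\mathbb B_b\subseteq\mathbb U$ for a fixed $b>0$. For small $d$, the choice $N=\lfloor b/(c_md)\rfloor$ bounds the matched term in (10) by

$$(c_m\bar G^2bd)^{b/(2c_md)}=\exp\big(-\Omega(d^{-1}\log d^{-1})\big). \tag{11}$$

The added input noise then has variance $O(d)$.

## V. OPTIMALITY OF THE RELATIONS

Define the *one-step loss* of an arbitrary abstract model by

$$\delta^*=\sup_{E,\hat u}\big[\mathbb P(\hat y_1\in E\mid\hat u_0=\hat u)-p^*(\bigcirc E)\big],$$

where $E$ ranges over Borel sets and $\bigcirc E$ is the specification $y_1\in E$. A guarantee with constant $\delta$, whether from [1] or from Sec. IV, implies $\delta^*\le\delta$. Most of our lower bounds use the fully matched plant

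$$x_{k+1}=\lambda(u_k+\theta)+w_k,\qquad y_k=x_k\in\mathbb R^m,\qquad\Theta=\mathbb B_d,\qquad\lambda,d>0. \tag{12}$$

Let $\hat P$ be the law of $\hat y_1$ under any fixed abstract input. For $\mu\in\mathcal P(\Theta)$, let $\mathcal K_\mu$ be the convex set of laws of $\lambda(u+\theta)+w$, where $u\in\mathbb U$, $\theta\sim\mu$ and $w$ are independent.

**Lemma 4:** *For the plant (12) and every $\mu$, we have $\inf_{P\in\mathcal K_\mu}\mathrm{TV}(P,\hat P)\le\delta^*$.*

*Proof.* Suppose not. Apply the Hahn–Banach theorem in $L^1$ of the sum of Lebesgue measure and $\hat P$. It gives a Borel $W$ with values in $[0,1]$ such that

$$\int W\,d\hat P>\sup_{P\in\mathcal K_\mu}\int W\,dP+\delta^*. \tag{13}$$

Partition the space into congruent cubes $Q$. In each cube, choose $E\cap Q$ with volume $\int_QW\,dx$ and with $\hat P(E\cap Q)\ge\int_QW\,d\hat P$. This is achieved by a set of that volume on which the density of $\hat P$ is largest, together with a null set carrying the singular part.

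As the cubes shrink, $(W-\mathbf 1_E)*\phi\to0$ uniformly. So (13) holds for some indicator $\mathbf 1_E$. This contradicts the definition of $\delta^*$, because $p^*(\bigcirc E)\le\sup_{P\in\mathcal K_\mu}P(E)$. ∎

**Theorem 5:** *The following bounds hold, whatever the refinement.*

*(a) For (9) with $C=I$ and $\Theta=-\Theta$, every abstract model has $\delta^*\ge\Phi(r)-\frac12=\Delta(r)-O(r^3)$.*

*(b) For (12) with $\lambda=1$, every lossless abstract model has $\hat P=\sigma*\mathcal N(0,I)$ for a law $\sigma$ with $\inf_c\int\|v-c\|^2\sigma(dv)\ge4m^2d^2/\pi^2$.*

*(c) For (12), the model $\widehat{\mathbf M}_\kappa$ with $\kappa=\mathcal N(0,s^2I)$ has $\delta^*\ge\frac12\exp\big(-\frac{\pi^2}8(s^2+(\lambda d)^{-2})\big)$.*

*(d) For (12) with $m=\lambda=1$, $\mathbb U=[-b,b]$ and $d\le b\le1/d$, every abstract model has $\delta^*\ge(bd/3000)^{35b/d}$.*

*Proof.* (a) Here $\mathcal V=\{0\}$, and we may assume $r>0$. Choose $\theta$ with $\|\theta^\perp\|=r$ and put $\ell=\theta^\perp/r$. Under $\pm\theta$, the variable $\ell^\top(x_1-Ax_0)$ has law $\mathcal N(\pm r,1)$ for every input. The half-space on which it is positive and the complementary half-space both have $p^*\le\Phi(-r)$. One of them has abstract probability at least $1/2$.

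(b), (c) Let $\|t\|\ge\pi/(2\lambda d)$, and let $\mu$ be uniform on the two points $\pm\pi t/(2\lambda\|t\|^2)\in\Theta$. The Fourier transform of every member of $\mathcal K_\mu$ vanishes at $t$. By Lemma 4,

$$|\mathcal F\hat P(t)|\le2\delta^* . \tag{14}$$

Taking $\|t\|=\pi/(2\lambda d)$ proves (c).

In (b) we have $\delta^*=0$. Lemma 4 with $\mu$ concentrated at $0$ shows that $\hat P$ is a limit in total variation of laws $\nu_j*\mathcal N(0,I)$. By Lévy's continuity theorem, $\hat P=\sigma*\mathcal N(0,I)$ for a law $\sigma$. By (14), $\mathcal F\sigma$ vanishes outside $\mathbb B_{\pi/(2d)}$. In particular, $\sigma$ has a density.

A density on $\mathbb R^m$ whose Fourier transform vanishes outside $\mathbb B_1$ has second moment at least $4j^2$, where $j$ is the first positive zero of the Bessel function $J_{m/2-1}$ [20]. Moreover, $j^2>\frac m2(\frac m2+4)$ [21]. Translating and rescaling $\sigma$ proves (b).

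(d) Let $\sigma$ be a signed measure on $[-L,L]$ of norm at most $2$. Let $I$ be an interval whose points are all within distance $D$ of $t$. Interpolate $\mathcal F\sigma$ at $k+1$ equispaced nodes spanning $I$. The Lagrange coefficients at $t$ have absolute sum at most $(2Dk/|I|)^k/k!$, and $|(\mathcal F\sigma)^{(k+1)}|\le2L^{k+1}$. Hence

$$|\mathcal F\sigma(t)|\le\Big(\frac{2eD}{|I|}\Big)^k\max_I|\mathcal F\sigma|+2\Big(\frac{eLD}k\Big)^{k+1}. \tag{15}$$

Fix $\delta'>\delta^*$ and put $j=\lceil22b/d\rceil$, so that $22\le j\le23b/d$. Lemma 4 gives $\nu_0\in\mathcal P(\mathbb U)$ such that $\nu_0*\mathcal N(0,1)$ is within $\delta'$ of $\hat P$. Apply (15) to $\nu_0$ with $t=0$, $I=[2/d,4/d]$, $D=4/d$, $L=b$ and $k=j$. The last term is at most $1/2$, so some $t_*\in I$ satisfies

$$|\mathcal F\nu_0(t_*)|\ge\tfrac12\,11^{-j}.$$

Let $\mu$ be uniform on $\pm\pi/(2t_*)\in\Theta$. Lemma 4 gives $\nu_1\in\mathcal P(\mathbb U)$ such that $\mu*\nu_1*\mathcal N(0,1)$ is within $\delta'$ of $\hat P$. The measure $\sigma=\nu_0-\mu*\nu_1$ is supported in $[-2b,2b]$ and satisfies

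$$\mathcal F\sigma(t_*)=\mathcal F\nu_0(t_*),\qquad|\mathcal F\sigma(t)|\le4\delta'e^{t^2/2}.$$

Apply (15) to $\sigma$ with $t=t_*$, $I=[0,\sqrt{b/d}]\subseteq[0,1/d]$, $D=4/d$, $L=2b$ and $k=3j$. The last term is at most $2\cdot3^{-3j-1}\le\frac14 11^{-j}$. Thus

$$\tfrac14\,11^{-j}\le\big(22/\sqrt{bd}\big)^{3j}\,4\delta'e^{b/(2d)}.$$

Since $16e^{b/(2d)}\le1.17^j$ and $1.17\cdot11\cdot22^3\le52^3$, we obtain $\delta'\ge(bd/52^2)^{3j/2}\ge(bd/3000)^{35b/d}$. Let $\delta'\downarrow\delta^*$. ∎

Part (a) shows that the residual term has the best leading constant. Part (b) matches the added variance $60m^2d^2$ of Thm. 2a up to an absolute factor. Part (c), as $\lambda\to\infty$, shows that the constant $\pi^2/8$ in Thm. 2b cannot be increased. Finally, for the plant in (d) with fixed $b$, the bound (11) with margin $b/2$ shows that the smallest one-step loss satisfies $\log(1/\delta^*)\asymp d^{-1}\log d^{-1}$ as $d\to0$.

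**Remark 2:** For the plant in (d), a specification-independent interface with $\varepsilon=0$ has a first-order loss for every abstract model. Such an interface fixes the law of $\zeta=u+w$, and the laws of $\zeta+d$ and $\zeta-d$ must both be within $\delta$ of $\hat P$. Hence $2\delta\ge\sup_t\mathbb P(t-d<\zeta\le t+d)$. Since $\mathbb P(|\zeta|\le b+1)\ge2/3$, it follows that $\delta\ge d/(3(b+1+d))$.

## VI. CASE STUDIES

All values in this section are computed from the formulas above.

### A. Linear system

The first example of [1] has $A=0.9I$, $B=0.7I$, $C=I$, $\Theta=[-0.09,0.09]^2$ and noise covariance $0.5I$. Its uncertainty is fully matched. After normalizing the noise, the offset has norm at most $0.18$, and (1) equals $0.072$. (The value $0.051$ reported in [1] corresponds to unit covariance.)

| Relation | Plant inputs | Abstract noise covariance | $\delta$ |
|---|---|---|---|
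| Eq. (1) | any | $0.5I$ | $0.072$ |
| Thm. 2b, $s=4$ | $\mathbb R^2$ | $0.76I$ | $6\cdot10^{-6}$ |
| Thm. 2b, $s=5$ | $\mathbb R^2$ | $0.91I$ | $2\cdot10^{-10}$ |
| Thm. 2a | $\mathbb R^2$ | $2.44I$ | $0$ |

With the input bound $|u_i|\le1$ of [1], the margins in Thms. 2 and 4 are too large to be useful. The minimax argument still applies. In (3), answer each offset distribution by the input that cancels its mean. The last bound in (2) then gives (5) for the nominal model with $\widehat{\mathbb U}=[-0.87,0.87]^2$ and $\delta=0.18^2/4=0.0081$.

### B. Van der Pol oscillator

In the second example of [1], the parameter $\theta\in[0.7,1.3]$ and the input enter the same equation. Hence (4) holds with

$$a(x,\theta)=0.1(\theta-1)(1-x_1^2)x_2,\qquad d(x)=0.03\,|(1-x_1^2)x_2|,\qquad r=0.$$

The error (1) tends to one as $d(x)$ grows. If the input constraint is removed, Thm. 2a gives $\delta=0$ on the whole state space, with input noise of variance $60d(x)^2$.

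### C. Scalar system

Consider (12) with $m=\lambda=1$ and $\mathbb U=\mathbb R$. First, let the task be to eventually reach $[-d/2,d/2]$ from outside. The nominal probability of success in one step is at most $\Delta(d)$, so the recursion of [1] returns $0$. Thm. 2a certifies $p^*=1$.

Next, let $d=300$, and require $y_1$ to be at distance more than $3$ from $2d\,\mathbb Z$. A parameter chosen after the input can place $u+\theta$ on this lattice. Any certificate valid against such a choice, including that of an interval abstraction, is at most $2\Phi(-3)<0.003$.

In contrast, $\mathcal F\kappa_*$ vanishes for $|t|\ge2/3$, so $\hat y_1$ is uniform modulo $2d$. Thm. 2a therefore certifies $1-3/d=0.99$. Averaging over a uniform $\theta$ shows that this is exactly $p^*$.

## VII. CONCLUSIONS & FUTURE WORK

For systems with additive Gaussian noise and co-safe specifications, we showed that matched parametric uncertainty can be represented by independent noise in a parameter-free abstract model. It causes no loss when inputs are unconstrained and randomized. For input-affine systems with bounded gain and an input margin, it causes a loss smaller than any power of its radius. The unmatched residual keeps its first-order loss, which is unavoidable in general.

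The constants remain open. For the scalar plant (12), the least added variance of a lossless model lies between $4d^2$ and $60d^2$, where the lower value uses the Bessel zero $\pi/2$ in the proof of Thm. 5b. Smaller margins in Thm. 4 would extend its use to tightly constrained actuators.

## REFERENCES

[1] O. Schön, B. van Huijgevoort, S. Haesaert, and S. Soudjani. Correct-by-design control of parametric stochastic systems. arXiv:2210.08269, 2022.

[2] O. Schön, B. van Huijgevoort, S. Haesaert, and S. Soudjani. Bayesian formal synthesis of unknown systems via robust simulation relations. arXiv:2304.07428, 2023.

[3] S. Haesaert, S. Soudjani, and A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM J. Control Optim.*, 55, 2017.

[4] S. Haesaert and S. Soudjani. Robust dynamic programming for temporal logic control of stochastic systems. *IEEE Trans. Autom. Control*, 66, 2021.

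[5] T. Badings, L. Romao, A. Abate, and N. Jansen. Probabilities are not enough: Formal controller synthesis for stochastic dynamical models with epistemic uncertainty. *AAAI*, 2023.

[6] T. Badings and A. Abate. Probabilistic alternating simulations for policy synthesis in uncertain stochastic dynamical systems. arXiv:2508.05062, 2025.

[7] I. Gracia and M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[8] L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

[9] B. Draženović. The invariance conditions in variable structure systems. *Automatica*, 5, 1969.

[10] W. M. Wonham. *Linear Multivariable Control: A Geometric Approach*. Springer, 3rd edition, 1985.

[11] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, 12, 1964.

[12] E. N. Torgersen. Comparison of translation experiments. *Ann. Math. Statist.*, 43, 1972.

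[13] I. Z. Ruzsa and G. J. Székely. Convolution quotients of nonnegative functions. *Monatsh. Math.*, 95, 1983.

[14] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Commun. Statist. Theory Methods*, 18, 1989.

[15] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*, 70, 2001.

[16] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

[17] O. Kupferman and M. Y. Vardi. Model checking of safety properties. *Formal Methods Syst. Des.*, 19, 2001.

[18] G. Freud. On Markov–Bernstein-type inequalities and their applications. *J. Approx. Theory*, 19, 1977.

[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] W. Ehm, T. Gneiting, and D. Richards. Convolution roots of radial positive definite functions with compact support. *Trans. Amer. Math. Soc.*, 356, 2004.

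[21] L. Lorch. Some inequalities for the first positive zeros of Bessel functions. *SIAM J. Math. Anal.*, 24, 1993.
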